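\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\hh}{\hat h}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Rad}{\mathfrak{R}}

\title{Uniform Localized Convergence Is Necessary\\ for Problem-Dependent Generalization Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalization error bounds that scale with the variance, the loss or the gradient norm at the best hypothesis are usually derived from a localized uniform deviation inequality. We prove the converse. Fix any loss class and any problem-dependent rate that is concave in the distribution. Suppose that the rate can be attained, by arbitrary learning rules, on every finite subclass and for every known deterministic term in the objective. Then a constant multiple of the rate is the right hand side of a uniform localized convergence inequality. The constant is absolute, with no logarithmic factor and no remainder. For rates given by a concave function of a moment, it follows that penalized empirical risk minimization attains whatever any other method attains. We also show that local Rademacher complexity is a lower bound on the variance-dependent rate of each individual class. For policy learning and for prediction with Lipschitz costs, this lower bound holds without subclasses or deterministic terms. Finally, both logarithms in the variance-dependent bound for VC classes are necessary, even for improper learners.
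\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

\paragraph{Problem statement.}
A learner observes $n$ independent samples from a distribution $\P$ on a space $\mathcal Z$ and selects a hypothesis $\hh$ from a class $\Hy$. Write $\ell_h(z)$ for the loss of $h$ at $z$, $\Pn$ for the empirical distribution, and $h^*$ for a minimizer of $\P\ell_h$. The generalization error is
\[
\mathcal E(\hh)=\P\ell_{\hh}-\P\ell_{h^*}.
\]
A \emph{problem-dependent rate} bounds this error through a quantity evaluated at $h^*$, such as the variance $\mathcal V^*=\Var_\P(\ell_{h^*})$.

Building on local Rademacher complexities \cite{BBM,Kol}, Xu and Zeevi \cite{XZ} derive many such rates from one principle, which they call ``uniform localized convergence.'' One first shows that
\begin{equation}\label{eq:ulc-informal}
(\P-\Pn)\ell_h\ \lesssim\ \psi(T(h))\qquad\text{simultaneously for all }h,
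\end{equation}
where $T$ is a measurement functional, for example a second moment, and $\psi$ is a surrogate function. One then analyzes the empirical risk minimizer, possibly penalized by an estimate of $\psi(T(h))$. They close with the observation that problem-dependent rates can often be explained in this way.

We ask whether they can \emph{always} be explained in this way. If so, the optimal problem-dependent rate of a given class is a property of its empirical process, and no search over algorithms is needed to find it.

\paragraph{Main challenges.}
The usual evidence that a localized bound is optimal is a minimax lower bound for a specially constructed class, or a lower bound for empirical risk minimization alone. Neither excludes a better method for the class at hand. Packing arguments see one scale at a time, while the left hand side of \eqref{eq:ulc-informal} accumulates all scales. Moreover, the rate depends on $\P$. A perturbation of $\P$ that makes learning hard may also enlarge the error that the learner is allowed.

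Some hypothesis is needed, because learnability does not imply uniform convergence \cite{SSSS}. For instance, any bounded class becomes trivial to learn once we add a hypothesis whose loss is smallest at every point. We therefore consider guarantees that survive when the class is restricted and a known function $b(h)$ is added to the objective. Guarantees obtained from \eqref{eq:ulc-informal} have this property, since $b$ cancels from $\P-\Pn$.

\subsection{Contributions and organization of the paper}

(1) We prove that every concave rate attainable in this sense satisfies a uniform localized convergence inequality, up to an absolute constant (Theorem~\ref{thm:main}). There is no structural assumption on the loss class. For rates given by a concave function of a moment, this characterizes the attainable rates and shows that penalized empirical risk minimization attains all of them (Corollary~\ref{cor:complete}). See Section~\ref{sec:principle}.

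(2) In the ``slow rate'' regime, local Rademacher complexity becomes a lower bound for all learning rules, class by class (Corollary~\ref{cor:local}). Above the usual fixed point, penalizing the sample variance matches every attainable variance-dependent rate that is at least $\sqrt{\mathcal V^*/n}$ (Theorem~\ref{thm:variance}). See Section~\ref{sec:slow}.

(3) For policy learning and for prediction with Lipschitz costs, we prove the class-by-class lower bound for the ordinary learning problem, with no restriction of the class and no term $b$ (Theorem~\ref{thm:lipschitz}).

(4) Xu and Zeevi \cite{XZ} point out a logarithmic gap between their variance-dependent bound for VC classes and the known lower bound. We close it from below, for proper and improper learners alike (Theorem~\ref{thm:vc}). Section~\ref{sec:examples} contains this result and an example from the ``fast rate'' regime.

All proofs are in the appendices. We assume that each $\ell_h$ is bounded, that the suprema below are measurable, and that the minima defining estimators are attained. The symbols $\eps_1,\dots,\eps_n$ denote independent uniform signs.

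\section{The converse to ``uniform localized convergence''}\label{sec:principle}

\subsection{Attainable rates}

\begin{definition}[\textbf{rate}]
A \emph{rate} is a function $\phi(h,\P)\in[0,\infty)$ that is concave in the distribution, in the sense that $\E\phi(h,\Q)\le\phi(h,\E\Q)$ for every random distribution $\Q$. It may depend on $n$ and on the loss class.
\end{definition}

The main examples are the \emph{moment rates}
\begin{equation}\label{eq:moment}
\phi(h,\P)=\psi_h(\P t_h),
\end{equation}
where $t_h\ge0$ is any bounded function on $\mathcal Z$ and $\psi_h\ge0$ is concave and non-decreasing. For $t_h$ one may take a squared loss, the effective loss $\ell_h-\inf_{h'}\ell_{h'}$, a squared gradient norm, or a margin loss. Constant $\psi_h$ gives the penalties of structural risk minimization. The function $\psi(\Var_\P(\ell_h))$ is also a rate, because the variance is an infimum of linear functionals of $\P$.

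\begin{definition}[\textbf{attainable rate}]\label{def:attain}
A rate $\phi$ is \emph{attainable} with $n$ samples if the following holds. For every non-empty finite $\Hy_0\subseteq\Hy$ and every \emph{offset} $b:\Hy_0\to\R$, there is a possibly randomized rule $\hh:\mathcal Z^n\to\Hy_0$ such that, for all $\P$ and all $h\in\Hy_0$,
\begin{equation}\label{eq:attain}
\E\big[\P\ell_{\hh}+b(\hh)\big]\ \le\ \P\ell_h+b(h)+\phi(h,\P)+\E\,\phi(\hh,\P).
\end{equation}
\end{definition}

The rule may be designed separately for each $\Hy_0$ and $b$. Without its last term, \eqref{eq:attain} is an ordinary oracle inequality. That term weakens the requirement. It lets us include ``fast rate'' analyses, where it is later absorbed by curvature.

\subsection{Main results}

\begin{theorem}[\textbf{necessity of uniform localized convergence}]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\phi$ be attainable with $n$ samples. Then for all points $z_1,z_1',\dots,z_n,z_n'$, with $\mu$ the uniform distribution on these $2n$ points,
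\begin{equation}\label{eq:rad}
\E_\eps\sup_{h\in\Hy}\Big\{\frac1n\sum_{i=1}^n\eps_i\big(\ell_h(z_i')-\ell_h(z_i)\big)-C\phi(h,\mu)\Big\}\le0 .
\end{equation}
Consequently, for every $\P$,
\begin{equation}\label{eq:ulc}
\E\sup_{h\in\Hy}\Big\{(\P-\Pn)\ell_h-C\phi\Big(h,\frac{\P+\Pn}2\Big)\Big\}\le0 .
\end{equation}
\end{theorem}

\begin{corollary}[\textbf{characterization of attainable rates}]\label{cor:complete}
For a moment rate $\phi$, consider the following statements.
\begin{enumerate}
\item[(a)] $\phi$ is attainable with $n$ samples.
\item[(b)] $\E\sup_{h}\{(\P-\Pn)\ell_h-\phi(h,\P)-\phi(h,\Pn)\}\le0$ for every $\P$.
\item[(c)] For every subclass and offset, the minimizer of $\Pn\ell_h+b(h)+\phi(h,\Pn)$ satisfies \eqref{eq:attain}.
\end{enumerate}
Then (b) implies (c), (c) implies (a), and (a) implies (b) with $C\phi$ in place of $\phi$. If $\phi$ is attainable and does not depend on $\P$, then the minimizer of $\Pn\ell_h+b(h)+C\phi(h)$ satisfies
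\[
\E\big[\P\ell_{\hh}+b(\hh)\big]\le\inf_h\big\{\P\ell_h+b(h)+C\phi(h)\big\}.
\]
\end{corollary}

\paragraph{Remarks.}
1) The proof of \eqref{eq:rad} uses \eqref{eq:attain} only for distributions supported on the given $2n$ points. The learner may even know these points.

\noindent 2) High-probability guarantees are covered at a small price. Suppose that $|\ell_h|\le B$ and $\phi\le B$, and that \eqref{eq:attain} holds without expectations, with probability $1-\delta$. Replace the output by a minimizer of $b$ whenever $b(\hh)>\min b+4B$. This preserves the guarantee and limits any violation to $6B$. Hence $\phi+3B\delta$ is attainable.

\noindent 3) The constant $C$ is large, and we have not tried to optimize it.

\paragraph{Discussion.}
The proof treats the offsets as Lagrange multipliers. By duality, we may prescribe the \emph{distribution} of the learner's output and keep the guarantee. Now take a random hypothesis that correlates with the signs in \eqref{eq:rad}, and hide the signs in the data distribution. The learner must produce a hypothesis with the same law and nearly the same correlation. It sees only a few of the signs clearly, so it has moved the correlation onto a much sparser random set of coordinates.

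This cannot continue indefinitely. However, repeating the step until the set is empty takes about $\log\log n$ rounds, and each round costs $\phi$. To avoid that loss, we consider all sparsity levels at once and choose an extremal coupling that favors the sparser ones. We then test each level separately, using a distribution that gives it extra weight. Concavity of $\phi$ makes the costs of these tests summable.

\subsection{Comparison with existing results}

\paragraph{Necessity of uniform convergence.}
Vapnik and Chervonenkis \cite{VC} showed that consistency of empirical risk minimization on a suitable family of subclasses is equivalent to one-sided uniform convergence. Definition~\ref{def:attain} borrows their device of excluding trivial cases through subclasses. Their theorem is asymptotic and concerns one algorithm. Equivalences for all learners are known in supervised learning \cite{ABCH}, but they concern global rates. The lower bounds of Bartlett and Mendelson \cite{BM} are localized, but again concern empirical minimization. To our knowledge, Theorem~\ref{thm:main} is the first converse that covers arbitrary rules, arbitrary loss classes and distribution-dependent rates. It does not conflict with negative results such as \cite{NK}, which ask whether uniform convergence explains the behavior of one given algorithm.

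\paragraph{Online learning.}
The closest analogue is the study of achievable adaptive regret bounds by Foster, Rakhlin and Sridharan \cite{FRS}, which uses sequential complexities with an offset term. Such terms were used for statistical learning in \cite{LRS}. In online lower bounds, an adversary draws a fresh sign after each prediction, so the learner cannot correlate with it. With independent samples from a fixed distribution, the learner sees part of every perturbation before it decides. This is the main difficulty in our proof.

\paragraph{Techniques.}
Maximizing a process over couplings with a prescribed law of the index goes back to Fernique \cite{Fer}. Hiding a sparse set inside a larger random set is the sprinkling idea of probabilistic combinatorics; see, e.g., \cite{FKNP}.

\section{Optimal rates in the ``slow rate'' regime}\label{sec:slow}

\subsection{Local Rademacher complexity as a lower bound}

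\begin{corollary}[\textbf{attainable rates are surrogate functions}]\label{cor:local}
Let $T(h,\P)$ be a rate, for example $\Var_\P(\ell_h)$, and let $\psi\ge0$ be concave and non-decreasing. If $\psi(T)$ is attainable with $n$ samples, then for all $z_1,\dots,z_n$ and $r\ge0$,
\[
\E_\eps\sup_{h:\,T(h,\Pn)\le r}\ \frac1n\sum_{i=1}^n\eps_i\big(\ell_h(z_i)-\Pn\ell_h\big)\ \le\ C\psi(r).
\]
\end{corollary}

Here and below, a supremum over an empty set is zero.

\subsection{Variance-dependent rates via variance penalization}

For variance-dependent rates we can remove the last term of \eqref{eq:attain}, at the price of a fixed point.

\begin{theorem}[\textbf{optimality of variance penalization}]\label{thm:variance}
There is an absolute constant $c>0$ such that the following holds. Assume $|\ell_h|\le1$. Let $\psi$ be concave and non-decreasing on $[0,\infty)$, with $\psi(r)\ge\sqrt{r/n}$ on $[0,1]$, and let $r^*>0$ satisfy $\psi(r^*)\le cr^*$. If $\psi(\Var_\P(\ell_h))$ is attainable with $n$ samples, then
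\[
\hh\in\arg\min_{h\in\Hy}\big\{\Pn\ell_h+b(h)+2C\psi\big(\Var_{\Pn}(\ell_h)+r^*\big)\big\}
\]
satisfies, for every $\P$ and every offset $b$,
\[
\E\big[\P\ell_{\hh}+b(\hh)\big]\le\inf_{h\in\Hy}\big\{\P\ell_h+b(h)+2C\psi\big(\Var_\P(\ell_h)+r^*\big)\big\}.
\]
In particular, $\E\mathcal E(\hh)\le2C\psi(\mathcal V^*+r^*)$ when $b=0$.
\end{theorem}

\paragraph{Comparison with existing results.}
Sample variance penalization is due to Maurer and Pontil \cite{MP}; see also \cite{ND,FS}. Penalizing with the surrogate function itself, instead of a square root, is the idea of Xu and Zeevi \cite{XZ}. These works assume a bound on the complexity of the class. Theorem~\ref{thm:variance} assumes only that some method attains $\psi$. It thus shows that this form of penalty is optimal for each class, simultaneously at all variances above $r^*$.

\subsection{Problem areas in which no offsets are needed}

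Let $\Hy$ be a class of maps from a feature space $\mathcal X$ to a metric space $\mathcal A$ of actions. A sample is a pair $z=(x,c)$, where $c:\mathcal A\to[-1,1]$ is any $1$-Lipschitz cost function, and $\ell_h(z)=c(h(x))$. For $\mathcal A\subseteq\R$ this is prediction with Lipschitz costs. For a finite $\mathcal A$ with all distances equal to $2$, it is policy learning from bounded cost vectors. Define
\[
\Rad_n(r)=\sup_{z_1,\dots,z_n}\ \E_\eps\sup_{h:\,\Pn\ell_h^2\le r}\ \frac1n\sum_{i=1}^n\eps_i\ell_h(z_i).
\]
Assume that every finitely supported $\P$ has a risk minimizer. If there are several, let $\mathcal V^*$ be the supremum of their variances.

\begin{theorem}[\textbf{lower bound for every hypothesis class}]\label{thm:lipschitz}
Let $\psi\ge0$ be non-decreasing, with $\psi(r)/r$ non-increasing. Suppose that a rule $\hh:\mathcal Z^n\to\Hy$ satisfies $\E\mathcal E(\hh)\le\psi(\mathcal V^*)$ for every finitely supported $\P$. Then
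\[
\psi(r)\ge\Rad_n(r)/1400\qquad\text{for all }r>0 .
\]
\end{theorem}

\paragraph{Comparison with existing results.}
Rescaling the costs shows that $\Rad_n(r)/\sqrt r$ is non-increasing. Let $r^*$ be the fixed point of $\Rad_n$. Half of an excess loss is again an admissible loss. So the moment-penalized estimator of \cite{XZ}, run on $2n$ samples with $\delta=1/n$, has expected error
\[
O\Big(\Rad_n(\mathcal V^*)+r^*+\sqrt{\frac{\mathcal V^*\log n}n}+\frac{\log n}n\Big).
\]
By Theorem~\ref{thm:lipschitz}, the leading term cannot be improved for any hypothesis class.

\section{Illustrative examples}\label{sec:examples}

\subsection{VC classes}

For a VC-type class of dimension $d$ and losses bounded by one, Xu and Zeevi \cite{XZ} obtain the rate
\[
\sqrt{\frac{d\,\mathcal V^*\log(8/\mathcal V^*)}n}+\frac{d\log n}n .
\]
The lower bound they compare with is $\sqrt{d\,\mathcal V^*/n}$ \cite{DL}. When the logarithms can be removed has also been studied in \cite{AW,FS}. For \emph{loss}-dependent rates in binary classification, a logarithm is necessary for proper learners \cite{HLZ}, but Mathiasen, Qian and Zhivotovskiy \cite{MQZ} recently removed all logarithms with an improper learner. The variance-dependent analogue of their theorem is false.

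\begin{theorem}[\textbf{both logarithms are necessary}]\label{thm:vc}
There is an absolute constant $c>0$ and, for every $d\ge1$, a class of two-action policies of VC dimension $d$ with the following property. Let $n\ge2^{16}d$ and $(d/n)^{3/2}\le V\le1$. For every learning rule, including rules that output policies outside the class, there is a distribution with $\mathcal V^*\le V$ and
\[
\E\mathcal E(\hh)\ \ge\ c\Big(\sqrt{\frac{dV\log(e/V)}n}+\frac dn\log\frac nd\Big).
\]
\end{theorem}

The proof applies Fano's inequality to sparse classifiers, as Massart and N\'ed\'elec \cite{MN} do under margin conditions.

\subsection{The ``fast rate'' regime}

Let $\Hy\subseteq\R^d$, fix $\theta_0\in\Hy$ at which the gradient of the loss is bounded, and let $\eta,K>0$. Consider the moment rate
\[
\phi(\theta,\P)=\eta\|\theta-\theta_0\|^2+a(\P),\qquad a(\P)=\frac{K\,\P\|\nabla\ell_{\theta_0}\|^2}{\eta n}.
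\]
Suppose that the objective exceeds its value at $\theta_0$ by at least $2\eta\|\theta-\theta_0\|^2$. Then \eqref{eq:attain} bounds the expected excess of the objective by $4a(\P)$, which is a gradient-dependent fast rate of the kind studied in \cite{XZ}. If $\phi$ is attainable by any method, Theorem~\ref{thm:main} gives
\[
\E\sup_\theta\big\{(\P-\Pn)(\ell_\theta-\ell_{\theta_0})-C\eta\|\theta-\theta_0\|^2\big\}\le Ca(\P).
\]
So the decomposition used in \cite{XZ}, into a problem-dependent term and a term linear in the squared distance, is forced by the rate.

\section{Concluding remarks}

For guarantees that are stable under subclasses and offsets, uniform localized convergence is necessary. For moment rates it is also sufficient, and the best possible method gains only a constant factor over penalized empirical risk minimization.

Three questions are not settled here. First, our converse is in expectation, and we do not have a version that keeps the exact dependence on the confidence level. Second, Theorems~\ref{thm:variance} and~\ref{thm:lipschitz} do not determine the optimal variance-dependent rate below the fixed point. Third, improper learners can beat uniform localized convergence \cite{MQZ}. Theorem~\ref{thm:vc} gives a case in which they cannot, but we have no general description of their attainable rates.

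\appendix

\section{Proofs for Section \ref{sec:principle}}

\subsection{Notation and auxiliary lemmata}

In this subsection and the next, $\phi$ is attainable with $n$ samples.

\begin{lemma}[\textbf{prescribing the law of the output}]\label{lem:dual}
Let $(\Q,h)$ be a random pair taking finitely many values, where $\Q$ is a finitely supported distribution and $h\in\Hy$. There is a randomized rule $\tilde h$, which sees only $n$ independent draws from $\Q$, such that $\tilde h$ has the same law as $h$ and
\[
\E\big[\Q\ell_{\tilde h}-\phi(\tilde h,\Q)\big]\le\E\big[\Q\ell_h+\phi(h,\Q)\big].
\]
\end{lemma}

\begin{proof}
Let $\pi$ be the law of $h$, let $\Hy_0$ be its support, and let $y_0$ be the right hand side. Let $\mathcal K$ be the set of pairs $(\nu,y)$ for which some randomized rule $\tilde h$ with values in $\Hy_0$ has law $\nu$ and satisfies $\E[\Q\ell_{\tilde h}-\phi(\tilde h,\Q)]\le y$. Only finitely many samples are possible, so $\mathcal K$ is a polytope plus an upward ray. In particular, it is closed and convex.

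Suppose $(\pi,y_0)\notin\mathcal K$. Then there are $b\in\R^{\Hy_0}$ and $s\ge0$ with
\[
\nu\cdot b+sy>\pi\cdot b+sy_0\qquad\text{for all }(\nu,y)\in\mathcal K .
\]
A rule that ignores the data can have law $\pi$. Hence $s>0$, and we may take $s=1$. Now take the rule that Definition~\ref{def:attain} provides for $\Hy_0$ and $b$, and average \eqref{eq:attain} over $(\Q,h)$. This gives a point of $\mathcal K$ that violates the strict inequality.
\end{proof}

Fix $z_1,z_1',\dots,z_n,z_n'$. For $w\in(0,\infty)^n$ and $x\in[-1,1]^n$, put $|w|=\sum_iw_i$ and
\[
\Q_{w,x}=\sum_{i=1}^n\frac{w_i}{|w|}\Big(\frac{1+x_i}2\,\delta_{z_i}+\frac{1-x_i}2\,\delta_{z_i'}\Big),
\qquad f_i(h)=\frac{\ell_h(z_i')-\ell_h(z_i)}2 .
\]
Then
\begin{equation}\label{eq:linear-loss}
|w|\,\Q_{w,x}\ell_h=|w|\,\Q_{w,0}\ell_h-\sum_iw_ix_if_i(h).
\end{equation}
As a function of the $2n$ point masses, $\phi(h,\cdot)$ is concave and non-negative on a simplex. It therefore has a linear majorant that is tight at the center, and the coefficients of this majorant are non-negative. Let $g_i(h)\ge0$ be the sum of the coefficients of $z_i$ and $z_i'$. Then
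\begin{equation}\label{eq:linear-rate}
|w|\,\phi(h,\Q_{w,x})\le\sum_iw_ig_i(h),\qquad\sum_ig_i(h)=2n\,\phi(h,\mu).
\end{equation}
Fix a finitely supported law $\pi$ on $\Hy$, and define
\[
G=\E_{h\sim\pi}\sum_ig_i(h),\qquad W=\max\ \E\sum_i\eps_if_i(h),
\]
where the maximum is over all couplings of $h\sim\pi$ with independent uniform signs. Our goal is to show that $W\le C_0G$ for an absolute constant $C_0$.

\begin{lemma}[\textbf{bounded multipliers}]\label{lem:dom}
Let $u_1,\dots,u_n$ be independent and centered, with $|u_i|\le a$. Under any coupling with $h\sim\pi$, we have $|\E\sum_iu_if_i(h)|\le aW$.
\end{lemma}

\begin{proof}
Assume $a>0$. Given $(u,h)$, draw independent signs $\eps_i$ with means $u_i/a$. Unconditionally, these signs are independent and uniform, and $\E\sum_iu_if_i(h)=a\,\E\sum_i\eps_if_i(h)\le aW$. The same argument applies to $-u$.
\end{proof}

\begin{lemma}[\textbf{transferring correlation to the learner}]\label{lem:transfer}
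Let $(\sigma,x,h)$ be a random triple, where $\sigma$ takes countably many values, $x\in[-1,1]^n$ takes finitely many values, and $h\sim\pi$. Let $T\ge1$, and let $w\in[1,T]^n$ be a function of $\sigma$. Let $N_1,\dots,N_n$ be independent Poisson variables with mean $4T$, independent of the triple. Given all of these, and independently over $i$, let $D_i$ be a list of $N_i$ independent signs with mean $x_i$.

Then there is a randomized function $\hh$ of $(\sigma,D)$ such that $(\sigma,\hh)$ has the same law as $(\sigma,h)$ and
\[
\E\sum_iw_ix_if_i(\hh)\ \ge\ 0.9\,\E\sum_iw_i\big[x_if_i(h)-2g_i(h)\big]+0.1\,\E\sum_iw_i\,\E[x_i\mid\sigma]\,f_i(h).
\]
\end{lemma}

\begin{proof}
We argue conditionally on $\sigma$. Apply Lemma~\ref{lem:dual} to $(\Q_{w,x},h)$, and use \eqref{eq:linear-loss} and \eqref{eq:linear-rate}. Since $\tilde h$ and $h$ have the same law, the terms containing $\Q_{w,0}$ cancel, and
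\[
\E\sum_iw_ix_if_i(\tilde h)\ge\E\sum_iw_i\big[x_if_i(h)-2g_i(h)\big].
\]

Next we simulate the sample from $D$. Keep each entry of $D_i$ independently with probability $nw_i/(T|w|)\le1$. Read a kept $+1$ as $z_i$ and a kept $-1$ as $z_i'$, and order the kept entries at random. Given $(x,h)$, their number $M$ is Poisson with mean $4n$. Given also $M$, they are independent draws from $\Q_{w,x}$. Moreover,
\[
\Prob(M<n)\le e^{n-1}\E e^{-M}=e^{n-1-4n(1-1/e)}<0.1 .
\]
Using $M$ and extra randomness, choose an event of probability exactly $0.9$ inside $\{M\ge n\}$. On this event, let $\hh$ be $\tilde h$ applied to the first $n$ draws. Otherwise, draw $\hh$ independently from the law of $h$ given $\sigma$. Both claims follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We may assume $W>0$. The proof has four parts.

\paragraph{Part I: an extremal configuration.}
For $k\ge0$, set
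\[
c_k=2-2^{-k},\qquad q_k=\exp(-2^{22}4^k),
\]
so that $q_{k+1}=q_k^4$. A \emph{configuration} is a coupling of $h\sim\pi$ with i.i.d.\ pairs $(\kappa_i,\eps_i)$, $i\le n$. Here the \emph{level} $\kappa_i$ takes values in $\{0,1,2,\dots\}$, and $\eps_i$ is a uniform sign independent of $\kappa_i$. For a configuration, let
\[
p_k=\Prob(\kappa_1=k),\quad v_k=\E\sum_i\one\{\kappa_i=k\}\eps_if_i(h),\quad G_k=\E\sum_i\one\{\kappa_i=k\}g_i(h),
\]
and define its \emph{score}
\[
J=\sum_{k\ge0}c_kv_k-W\sum_{k\ge1}\frac{p_k}{q_k}.
\]
We call the first sum the \emph{gain}, and $\sum_{k\ge1}p_k/q_k$ the \emph{load}.

By Lemma~\ref{lem:dom}, the gain is at most $2W$. Taking $\kappa\equiv0$ and the coupling that defines $W$ gives $J=W$. Any configuration with $J\ge W$ therefore has load at most one, so $p_k\le q_k$ for all $k\ge1$. These configurations form a tight family of laws on a countable set, and any limit of them is again a configuration. The gain is the expectation of a bounded function, and the load is lower semicontinuous by Fatou's lemma. Hence some configuration maximizes $J$. We fix one. It satisfies
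\[
J\ge W,\qquad p_k\le q_k\quad(k\ge1),\qquad p_0\ge\tfrac12,\qquad|v_0|\le W .
\]
For a random vector $u$ and a random hypothesis $h'$, write
\[
\langle u\rangle_{h'}=\E\sum_iu_i\eps_if_i(h').
\]

\paragraph{Part II: the positive levels.}
Fix $k\ge1$, and write $q=q_k$ and $e_k=G_k+2^{1-k}G$. We prove that
\begin{equation}\label{eq:level-k}
v_k\le9e_k+2^{k+5}q^{1/4}W .
\end{equation}

\emph{Hiding level $k$.} Mark each index with probability $\sqrt q$, independently of everything else. Let $s_i=\one\{\kappa_i=k\}$. Let $\omega_i=1$ if $\kappa_i=k$, or if $\kappa_i=0$ and $i$ is marked; otherwise let $\omega_i=0$. The side information is
\[
\sigma_i=\big(\eps_i,\ \omega_i,\ (1-\omega_i)\kappa_i\big),\qquad i\le n .
\]
Given $\sigma$, the $s_i$ with $\omega_i=1$ are independent Bernoulli variables with mean
\[
a=\frac{p_k}{p_k+p_0\sqrt q}\le2\sqrt q .
\]
Apply Lemma~\ref{lem:transfer} with $x_i=s_i\eps_i$ and $T=2^k$, taking $w_i=T$ if $\omega_i=1$ and $w_i=1$ otherwise. Since $\sqrt q\le2^{-k}$,
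\[
\E\sum_iw_ig_i(h)\le G+T(G_k+\sqrt q\,G)\le Te_k .
\]
Also $\E[x_i\mid\sigma]=a\omega_i\eps_i$. Dividing by $T$ and using Lemma~\ref{lem:dom}, we get
\begin{equation}\label{eq:k1}
\langle s\rangle_{\hh}\ge0.9v_k-2e_k-0.1aW .
\end{equation}

\emph{Only frequently sampled indices matter.} Define $t$ by $2^t=q^{-1/4}$, and let $s_i'=s_i\one\{N_i>t\}$. The triples $(\sigma_i,s_i,D_i)$ are independent over $i$, and $\hh$ is a randomized function of $(\sigma,D)$. Therefore
\[
\langle s-s'\rangle_{\hh}=\langle y\rangle_{\hh},\qquad y_i=\one\{N_i\le t\}\Prob(s_i=1\mid\sigma_i,D_i).
\]
When $\omega_i=1$, the likelihood ratio of $D_i$ for $s_i=1$ against $s_i=0$ is either $0$ or $2^{N_i}$. Hence $0\le y_i\le a2^t\le2q^{1/4}$. The variables $y_i\eps_i$ are independent and centered, so Lemma~\ref{lem:dom} and \eqref{eq:k1} give
\begin{equation}\label{eq:k2}
v':=\langle s'\rangle_{\hh}\ge0.9v_k-2e_k-3q^{1/4}W .
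\end{equation}
Frequently sampled indices are very rare:
\begin{equation}\label{eq:poisson}
\Prob(N_i>t)\le2^{-20t}\,\E2^{20N_i}\le q^5\exp(2^{k+22})\le q^4 .
\end{equation}

\emph{A competing configuration.} Use $\hh$, the same signs, and the levels
\[
\kappa_i'=\begin{cases}\kappa_i&\text{if }\omega_i=0,\\ k+1&\text{if }s_i'=1,\\ k-1&\text{otherwise.}\end{cases}
\]
The level $\kappa_i'$ is a function of $\kappa_i$, $N_i$ and the mark of $i$. So this is a configuration.

Let $u_i=(1-\omega_i)c_{\kappa_i}+\omega_ic_{k-1}$. The new gain is $\langle u\rangle_{\hh}+(c_{k+1}-c_{k-1})v'$. Each $u_i\eps_i$ is a function of $\sigma$, and $(\sigma,\hh)$ has the law of $(\sigma,h)$. Thus
\[
\langle u\rangle_{\hh}=\langle u\rangle_h=\sum_jc_jv_j-(c_k-c_{k-1})v_k+(c_{k-1}-1)\sqrt q\,v_0 .
\]
We have $c_k-c_{k-1}=2^{-k}$ and $c_{k+1}-c_{k-1}=\frac32\,2^{-k}$. So the gain changes by at least
\[
2^{-k}\big(\tfrac32v'-v_k\big)-\sqrt q\,W .
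\]
Since $\Prob(\omega_i=1)\le2\sqrt q$, inequality \eqref{eq:poisson} shows that the load increases by at most
\[
\frac{2\sqrt q}{q_{k-1}}+\frac{q\cdot q^4}{q_{k+1}}=2q^{1/4}+q .
\]
The score cannot increase, so
\[
\tfrac32v'\le v_k+2^{k+2}q^{1/4}W .
\]
Together with \eqref{eq:k2}, this yields $0.35v_k\le3e_k+(4.5+2^{k+2})q^{1/4}W$, which implies \eqref{eq:level-k}.

\paragraph{Part III: level zero.}
Let $t\ge1$ be an absolute constant such that a Poisson variable with mean $4$ exceeds $t$ with probability at most $q_1/200$. Put $\lambda=1/(200t)$. We prove that
\begin{equation}\label{eq:level-0}
v_0\le9G/\lambda+W/28 .
\end{equation}

This time we hide the signs. Let $s_i=\one\{\kappa_i=0\}$ and $\sigma_i=(\kappa_i,(1-s_i)\eps_i)$. Apply Lemma~\ref{lem:transfer} with $x_i=\lambda s_i\eps_i$, $T=1$ and $w_i=1$. Since $\E[x_i\mid\sigma]=0$,
\[
\langle s\rangle_{\hh}\ge0.9v_0-2G/\lambda .
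\]
Let $s_i'=s_i\one\{N_i>t\}$. If $\kappa_i=0$, Bayes' rule gives
\[
\big|\E[\eps_i\mid\sigma_i,D_i]\big|\le\tanh(N_i\operatorname{artanh}\lambda)\le\lambda N_i .
\]
So the variables $(s_i-s_i')\E[\eps_i\mid\sigma_i,D_i]$ are independent, centered and bounded by $1/200$. Conditioning on $(\sigma,D)$ and applying Lemma~\ref{lem:dom}, we obtain
\[
v':=\langle s'\rangle_{\hh}\ge0.9v_0-2G/\lambda-W/200 .
\]

Form a competing configuration with the hypothesis $\hh$. Move the indices with $s_i'=1$ to level one, keeping their signs. Give fresh independent signs to the indices that remain at level zero, and leave all other indices unchanged. The unchanged indices contribute the same gain as before, because their levels and signs are part of $\sigma$. So the gain changes by $\frac32v'-v_0$, while the load increases by at most $1/200$. Hence $\frac32v'\le v_0+W/200$. It follows that $0.35v_0\le3G/\lambda+W/80$, which implies \eqref{eq:level-0}.

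\paragraph{Part IV: final steps.}
We have $\sum_{k\ge1}e_k\le3G$, $c_0=1$ and $c_k\le2$. By \eqref{eq:level-k} and \eqref{eq:level-0},
\[
W\le J\le\sum_{k\ge0}c_kv_k\le\Big(\frac9\lambda+54\Big)G+\Big(\frac1{28}+\sum_{k\ge1}2^{k+6}q_k^{1/4}\Big)W .
\]
The coefficient of $W$ on the right is less than $\frac12$. Thus $W\le C_0G$ for every finitely supported $\pi$, with $C_0=18/\lambda+108$.

Now let $\eps\mapsto h(\eps)$ be any map from $\{-1,1\}^n$ to $\Hy$, and let $\pi$ be the law of $h(\eps)$. Then
\[
\E\Big[\sum_i\eps_if_i(h(\eps))-C_0\sum_ig_i(h(\eps))\Big]\le W-C_0G\le0 .
\]
Take the supremum over all such maps and use \eqref{eq:linear-rate}. This proves \eqref{eq:rad} with $C=4C_0$.

Finally, let all $z_i,z_i'$ be independent samples from $\P$, and let $\Pn'$ be the empirical distribution of the $z_i'$. Exchanging $z_i$ with $z_i'$ preserves both the joint law and $\mu$. So \eqref{eq:rad} gives
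\[
\E\sup_h\Big\{(\Pn'-\Pn)\ell_h-C\phi\Big(h,\frac{\Pn+\Pn'}2\Big)\Big\}\le0 .
\]
Move the expectation over $\Pn'$ inside the supremum and use concavity of $\phi$. This proves \eqref{eq:ulc}.\hfill$\square$

\subsection{Proof of Corollary \ref{cor:complete}}

Since $\psi_h$ is non-negative and non-decreasing, a moment rate satisfies $\phi(h,\frac{\P+\Pn}2)\le\phi(h,\P)+\phi(h,\Pn)$. By Theorem~\ref{thm:main}, (a) therefore implies (b) for $C\phi$.

Assume (b), and let $Z$ be the supremum appearing there. The minimizer $\hh$ in (c) satisfies, for every $h$ in the subclass,
\[
\P\ell_{\hh}+b(\hh)-\phi(\hh,\P)\le Z+\Pn\ell_{\hh}+b(\hh)+\phi(\hh,\Pn)\le Z+\Pn\ell_h+b(h)+\phi(h,\Pn).
\]
Taking expectations and using concavity gives (c). Clearly (c) implies (a). If $\phi$ does not depend on $\P$, the same computation with $Z=\sup_h\{(\P-\Pn)\ell_h-C\phi(h)\}$ proves the last claim.\hfill$\square$

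\section{Proofs for Section \ref{sec:slow} and Section \ref{sec:examples}}

\subsection{Proof of Corollary \ref{cor:local}}

Apply \eqref{eq:rad} to each of the $n$ cyclic shifts of $(z_1',\dots,z_n')$. These shifts leave $\mu$ unchanged. Averaging, and using the symmetry of the signs, we get
\begin{equation}\label{eq:centered}
\E_\eps\sup_h\Big\{\frac1n\sum_i\eps_i\big(\ell_h(z_i)-\Pn'\ell_h\big)-C\phi(h,\mu)\Big\}\le0 .
\end{equation}
Now take $z_i'=z_i$, so that $\mu=\Pn'=\Pn$, and restrict the supremum to $\{h:T(h,\Pn)\le r\}$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:variance}}

We use the contraction inequality in the following form \cite{MZ}. For any function $a(h)$, any functions $u_i(h)$ and any $L$-Lipschitz $\chi$,
\[
\E\sup_h\Big\{a(h)+\sum_i\eps_i\chi(u_i(h))\Big\}\le\E\sup_h\Big\{a(h)+L\sum_i\eps_iu_i(h)\Big\}.
\]

\paragraph{Part I: bounds on a fixed double sample.}
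Fix the $2n$ points, and put $\beta(h)=\psi(\Var_\mu(\ell_h)+r^*)$. For a process $Z_h$, write $Z\preceq K$ if $\E_\eps\sup_h\{Z_h-K\beta(h)\}\le0$. Such relations can be added and multiplied by positive constants.

Let $\mu_\eps$ be the empirical distribution of the $n$ points obtained by choosing $z_i$ if $\eps_i=1$ and $z_i'$ otherwise. Let $u_h=\ell_h-\Pn'\ell_h$. Then $|u_h|\le2$ and $\mu u_h^2\le2\Var_\mu(\ell_h)$. For $j=1,2$, define
\[
Z_h^{(j)}=(\mu-\mu_\eps)u_h^j=\frac1{2n}\sum_i\eps_i\big(u_h(z_i')^j-u_h(z_i)^j\big).
\]
By \eqref{eq:rad} and \eqref{eq:centered}, we have $2Z^{(1)}\preceq C$ and $\frac1n\sum_i\eps_iu_h(z_i)\preceq C$. Adding them gives $\frac1n\sum_i\eps_iu_h(z_i')\preceq2C$. The square is $4$-Lipschitz on $[-2,2]$, so contraction gives $Z^{(2)}\preceq6C$.

To pass to absolute values, let $Z$ be one of these two processes, with $Z\preceq K$. Put $A_\pm=\sup_h\{\pm Z_h-K\beta(h)\}$. By symmetry, $\E A_\pm\le0$. For every $h_0$,
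\[
\max(A_+,A_-)=A_++A_--\min(A_+,A_-)\le A_++A_-+|Z_{h_0}|+K\beta(h_0).
\]
Also $\E|Z_{h_0}|\le\sqrt{8\Var_\mu(\ell_{h_0})/n}\le3\beta(h_0)$. Hence $\E\max(A_+,A_-)\le(K+3)\inf_h\beta(h)$, and so $|Z|\preceq2K+3$. It follows that
\[
\Delta_h:=\big|\Var_\mu(\ell_h)-\Var_{\mu_\eps}(\ell_h)\big|\le|Z_h^{(2)}|+4|Z_h^{(1)}|\preceq16C+15 .
\]

\paragraph{Part II: the data-dependent penalty.}
Set $c=1/(32C+30)$. Since $\psi$ is concave and non-negative and $\psi(r^*)\le cr^*$, the function $r\mapsto\psi(r+r^*)$ is $c$-Lipschitz on $[0,\infty)$. Therefore
\[
2Z_h^{(1)}-2C\psi\big(\Var_{\mu_\eps}(\ell_h)+r^*\big)\le2Z_h^{(1)}+2Cc\,\Delta_h-2C\beta(h).
\]
By Part I, the expected supremum of the right hand side is at most zero. Draw the $2n$ points from $\P$, undo the random exchanges, and integrate out the second sample. This gives
\[
\E\sup_h\big\{(\P-\Pn)\ell_h-2C\psi\big(\Var_{\Pn}(\ell_h)+r^*\big)\big\}\le0 .
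\]
The oracle inequality now follows as in the proof of Corollary~\ref{cor:complete}.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:lipschitz}}

Let $m=56n$, let $\xi_1,\dots,\xi_m$ be independent standard exponential variables, and let $Q=\xi/\sum_j\xi_j$. These are the weights of the Bayesian bootstrap \cite{Rub}. Recall that $Q$ is uniform on the simplex and is independent of $\sum_j\xi_j$.

\begin{lemma}[\textbf{a sample yields at most half the value of knowing $Q$}]\label{lem:boot}
Let $\{a(h)\}$ be a bounded subset of $\R^m$, and let $F(y)=\sup_hy\cdot a(h)$. Every rule $\hh$ based on $n$ independent draws from $Q$ satisfies
\[
\E[Q\cdot a(\hh)]\le\tfrac12\E F(Q)+\tfrac12F(\one/m).
\]
\end{lemma}

\begin{proof}
Let $v(k)$ be the best expected value of $Q\cdot a(\hh)$ that is possible with $k$ draws. It is non-decreasing in $k$. If $N$ is the vector of counts, the posterior mean of $Q$ is $(\one+N)/(m+k)$. Hence $(m+k)v(k)=\E F(\one+N)$.

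Now put $\alpha=1/(e^4-1)$. Given $\xi$, let the $N_j$ instead be independent Poisson variables with means $\alpha\xi_j$. Their total $M$ is independent of $Q$, and $N$ is the count vector of $M$ draws from $Q$. Thus
\[
\E F(\one+N)=\E[(m+M)v(M)].
\]
The $N_j$ are independent, with $\Prob(N_j\ge i)=e^{-4i}$. So $N$ has the same law as $\tilde N=(\lfloor\xi_j/4\rfloor)_{j\le m}$. By memorylessness, $\E[\xi_j-1\mid\tilde N]=4(\tilde N_j-\alpha)$. Jensen's inequality and sublinearity of $F$ give
\[
\E F(\one+N)\le\E F\big((\tfrac34+\alpha)\one+\tfrac14\xi\big)\le(\tfrac34+\alpha)\,m\,v(0)+\tfrac m4\E F(Q).
\]
Subtracting $\E[m+M]\,v(0)=(1+\alpha)\,m\,v(0)$, we get
\[
\Prob(M\ge n)\,\big(v(n)-v(0)\big)\le\tfrac14\big(\E F(Q)-v(0)\big).
\]
Finally, $M$ dominates a binomial variable with mean $me^{-4}\ge n$, so $\Prob(M\ge n)\ge\frac12$.
\end{proof}

Fix $r>0$ and any $\rho>\psi(r)$. Put $\eta=\rho/r$ and $\theta=12\eta$. Then $\psi(s)\le\rho+\eta s$ for all $s\ge0$.

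\paragraph{Part I: building the offset into the costs.}
An \emph{array} is a family $u_j(h)=c_j(h(x_j))$, $j\le m$, where the $c_j$ are $1$-Lipschitz and bounded by $\min(1,1/\theta)$, and $u_{j+m/2}=-u_j$ for $j\le m/2$. Define
\[
\Gamma(u)=\E\sup_h\sum_jQ_j\big(u_j(h)-\theta u_j(h)^2\big),\qquad\Gamma^*=\sup_u\Gamma(u)\in[0,1].
\]
We show that $\Gamma^*\le12\rho$.

Given an array, put mass $Q_j$ on the sample point with feature $x_j$ and cost $(\theta c_j^2-c_j)/3$. This cost is $1$-Lipschitz and bounded by one. Apply Lemma~\ref{lem:boot} with $a_j=u_j-\theta u_j^2$. Since $\sum_ju_j=0$, we have $F(\one)\le0$. So the expected generalization error, averaged over $Q$, is at least $\Gamma(u)/6$.

Any risk minimizer $h^*$ has variance at most $\frac49\sum_jQ_ju_j(h^*)^2$. Moreover,
\[
\frac\theta2\sum_jQ_ju_j(h^*)^2=2\sum_jQ_j\Big(\frac{u_j(h^*)}2-\theta\,\frac{u_j(h^*)^2}4\Big)-F(Q).
\]
Since $u/2$ is again an array, $\E\mathcal V^*\le\frac8{9\theta}(2\Gamma^*-\Gamma(u))$. The guarantee of the learner now gives
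\[
\frac{\Gamma(u)}6\le\rho+\eta\,\E\mathcal V^*\le\rho+\frac{2\Gamma^*-\Gamma(u)}{12}.
\]
Letting $\Gamma(u)$ approach $\Gamma^*$ proves that $\Gamma^*\le12\rho$.

\paragraph{Part II: final steps.}
Given $z_1,\dots,z_n$, let $u_i(h)$ be $\ell_h(z_i)$ clipped to $[-1/\theta,1/\theta]$. Form an array from $28$ copies of $(u_i)_{i\le n}$, followed by their negatives. Condition on the signs $\eps_i$ of $\xi_i-\xi_{i+m/2}$, $i\le n$. This difference has conditional mean $\eps_i$, and the corresponding sum has conditional mean $2$. By Jensen's inequality,
\[
m\,\Gamma(u)=\E\sup_h\sum_j\xi_j\big(u_j-\theta u_j^2\big)\ge\E_\eps\sup_h\sum_{i\le n}\big(\eps_iu_i-56\,\theta u_i^2\big).
\]
Also $|\ell_h(z_i)-u_i(h)|\le\theta\ell_h(z_i)^2$. Restricting to $\Pn\ell_h^2\le r$ gives
\[
\Rad_n(r)\le56\,\Gamma^*+57\,\theta r\le1356\,\rho .
\]
Let $\rho$ decrease to $\psi(r)$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:vc}}

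Let $\mathcal X=\{1,\dots,d\}\times\mathbb N$. Let $\Hy$ consist of the policies that take action $1$ at exactly one point in each of the $d$ rows, and action $0$ elsewhere. This class has VC dimension $d$.

Fix an integer $N\ge16$, and let the feature be uniform on the $dN$ points formed by the first $N$ points of each row. Action $0$ always costs zero. In each row, choose one \emph{good} point among these $N$, uniformly and independently. The cost of action $1$ has law $\nu_0$ at good points and $\nu_1$ elsewhere. Here $\nu_0$ has mean $-\gamma<0$, and $\nu_1$ has mean at least $\gamma$. Then $h^*$ selects the good points, and
\[
\mathcal V^*\le\frac1N\int c^2\,d\nu_0(c).
\]
Any policy has generalization error at least $\gamma/(dN)$ times the number of rows in which it differs from $h^*$ on the support.

Suppose that
\begin{equation}\label{eq:fano}
\frac n{dN}\,\mathrm{KL}(\nu_0\,\|\,\nu_1)\le\frac14\log N .
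\end{equation}
Fix a row and condition on the good points of the other rows. Compare with the distribution in which this row has no good point. This shows that the left hand side of \eqref{eq:fano} bounds the mutual information between the sample and the good point of the row. By Fano's inequality, any rule errs in this row with probability at least $1-\frac14-\frac{\log2}{\log N}\ge\frac12$. Hence, for some choice of the good points,
\begin{equation}\label{eq:fano2}
\E\mathcal E(\hh)\ge\frac\gamma{2N}.
\end{equation}

\emph{The second term.} Take $N=\lfloor(n/d)^{1/4}\rfloor$ and $\gamma=dN\log N/(16n)\le\frac14$. Let $\nu_0$ be the point mass at $-\gamma$. Let $\nu_1$ put mass $2\gamma$ on $1$ and the rest on $-\gamma$. Then $\mathrm{KL}(\nu_0\|\nu_1)=-\log(1-2\gamma)\le4\gamma$, so \eqref{eq:fano} holds. Moreover,
\[
\mathcal V^*\le\gamma^2/N\le(d/n)^2N^2\le(d/n)^{3/2}\le V .
\]
The bound \eqref{eq:fano2} equals $d\log N/(32n)$, which is of order $\frac dn\log\frac nd$.

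\emph{The first term.} Take $N=\lceil16/V\rceil$, so that the first term is of order $\sqrt{d\log N/(nN)}$. If $dN\log N>3n$, this quantity is at most $d\log N/n$. Since $V\ge(d/n)^{3/2}$, it is then at most a constant times the second term.

Otherwise, set $\gamma=\sqrt{dN\log N/(12n)}\le\frac12$. Let $\nu_0$ and $\nu_1$ be the laws on $\{-1,1\}$ with means $-\gamma$ and $\gamma$. Then
\[
\mathrm{KL}(\nu_0\|\nu_1)=\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2,
\]
so \eqref{eq:fano} holds, and $\mathcal V^*\le1/N\le V$. The bound \eqref{eq:fano2} is now of the order of the first term. Choosing the construction with the larger bound completes the proof.\hfill$\square$

\end{document}
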